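# Regret Logarithmic in the Horizon for Nonlinear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a nonlinear system that depends nonlinearly on an unknown parameter, over $N$ episodes of length $T$. When the optimal policy is persistently exciting, Wang, Lee, Ziemann and Matni (2025) obtain regret $T^{1/(2\alpha)}\operatorname{polylog}(NT)$, where $\alpha\le 1/2$ is an identifiability exponent. We improve this to $\tau^{1/(2\alpha)}\log(NT)$, where $\tau\le T$ is a mixing time that the model itself bounds independently of $T$. The bound covers a single trajectory without resets. If the controller must stay fixed during each episode, a term of order $T$ is added, and for $\alpha=1/2$ we show that the resulting rate $T+\tau\log N$ is optimal.

Our algorithm requires only that data from the optimal policy identify the optimal controller, rather than the whole parameter. For analytic problems with quadratic cost growth, this condition is also necessary for locally uniform logarithmic regret. When the condition fails, the same algorithm has sublinear regret, of square-root order if $\alpha=1/2$.

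## 1 Introduction

A controller that learns during operation pays for whatever it does not yet know. Its regret is the total cost of this ignorance, measured against a controller designed for the true system. Regret typically grows as the square root of time, because informative inputs and good inputs differ. If good inputs happen to be informative, it can grow logarithmically.

Wang et al. (2025) established the fast rate for smooth nonlinear systems. Their bound is polylogarithmic in the number of episodes, but at least linear in the length of an episode. It therefore gives no useful guarantee for a plant that runs for a long time and is rarely or never reset. Their algorithm must also be tuned to the excitation level of the unknown optimal policy.

They leave three problems open: logarithmic dependence on the horizon, the single-trajectory setting, and an algorithm that attains the fast rate when possible and the slow rate otherwise. Vignola et al. (2026) add a fourth: can persistent excitation be weakened to a nonlinear form of controller identifiability? Together these lead to our question: **can one algorithm achieve regret logarithmic in the total number of time steps whenever the optimal controller is identifiable from its own data?**

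### 1.1 Contribution

We give such an algorithm.

**Theorem (informal).** *Suppose that running the optimal policy locally identifies the optimal controller. Then Algorithm 1 has regret $O(\log NT)$ if it may switch controllers within an episode, and $O(T+\log N)$ if it may not. Both rates are optimal. Without the identifiability condition, the same algorithm has sublinear regret.*

We do not add a stability hypothesis. Bounded dynamics and Gaussian noise already imply mixing, and our bounds involve only the mixing times of the optimal and exploration policies. We do state the regularity of the costs stage by stage (Assumption 3).

Three ideas drive the result. First, the curvature of the per-step cost is linear in the mixing time. Second, estimates drawn from one exponential-weights learner share a single logarithmic error budget across all epochs, which avoids a $\log^2$ bound. Third, the algorithm explores only when some plausible model says that its exploitation regret would exceed its exploration cost.

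Section 3 states the upper bound, Section 4 the lower bounds, and Appendix A the slow rate.

### 1.2 Related Work

**Logarithmic Regret in Bandits and RL.** The classical theory concerns suboptimal decisions separated by a gap (Lai and Robbins, 1985). Slivkins et al. (2025) characterize the success of greedy play in structured bandits through self-identifiability. Our policies form a continuum with no gap.

**Closed-Loop Identifiability and Adaptive Control.** In the linear quadratic regulator (LQR), square-root regret is unavoidable in general (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2024). Prior knowledge can permit logarithmic or polylogarithmic regret (Cassel et al., 2020; Jedra and Proutiere, 2022). Faradonbeh et al. (2020) obtain a $\log^2$ rate when closed-loop prediction error bounds the gain error.

Liu (2026) introduces *controller identifiability* and proves that it separates logarithmic from square-root local minimax regret in structured LQR. Vignola et al. (2026) prove a $\log^2$ bound at every fixed instance with this property. Our Assumption 6 is a nonlinear version of these conditions. As in Wang et al. (2025), our dynamics are bounded, so the LQR results are not special cases of ours.

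For nonlinear systems, square-root bounds are known with resets (Kakade et al., 2020) and without them (Sukhija et al., 2024; Muehlebach et al., 2025). The last work also obtains logarithmic regret for finitely many separated models. Lale et al. (2024) obtain fast rates when every admissible policy is exciting.

**Learning in Dynamical Systems.** We take the Łojasiewicz condition from Lee et al. (2024), and we differentiate costs through the trajectory density as in Wagenmaker et al. (2024). Muehlebach et al. (2025) use exponential weights over nonlinear models for control. Our estimation argument adapts tempered likelihood bounds (Zhang, 2006) and progressive mixtures (Catoni, 2004). Our exploration rule is in the spirit of regret balancing (Abbasi-Yadkori et al., 2020).

### 1.3 Notation

We write $\mathcal B(x,r)$ for a closed Euclidean ball and $\operatorname{osc}g=\sup g-\inf g$. Derivatives carry operator norms. Unless stated otherwise, $C$, $c$ and $\lesssim$ refer to absolute constants. For a Markov kernel $P$, put $\operatorname{Dob}(P)=\sup_{x,x'}\mathrm{TV}(P(x,\cdot),P(x',\cdot))$. This coefficient is submultiplicative, and $\operatorname{osc}(Pg)\le\operatorname{Dob}(P)\operatorname{osc}g$.

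## 2 Problem Formulation

Each episode starts at a known state $x_1$ and follows
$$x_{t+1}=f(x_t,u_t,\phi^*)+w_t,\qquad w_t\overset{\text{iid}}\sim\mathcal N(0,I),\qquad t=1,\dots,T.$$
States are measured in units of the noise standard deviation. The map $f$ is known, and the parameter $\phi^*\in\Phi=\mathcal B(0,B)\subset\mathbb R^{d_\phi}$ is not. We assume $\|f(x,u,\phi)\|\le B$ for $\phi\in\Phi$.

The learner may play a possibly randomized exploration policy $u\sim\pi_0(x)$, or a deterministic policy $\pi_\theta$ with $\theta\in\mathbb R^{d_\theta}$. The cost of a policy is
$$J(\pi,\phi)=\mathbb E^\phi_\pi\sum_{t=1}^Tc_t(x_t,u_t),\qquad\text{and we set}\qquad J^*(\phi)=\min_\theta J(\pi_\theta,\phi).$$

Number the steps of all episodes consecutively by $s=1,\dots,S$, where $S=NT\ge2$. At step $s$ the learner observes $y_s=f(x_s,u_s,\phi^*)+w_s$. The *extended state* $\xi_s=(t(s),x_s)$ records the position within the episode, and $(T,x)$ is always followed by $(1,x_1)$. A run of consecutive steps may cross such resets.

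The learner may change its policy every $b$ steps. We consider two protocols.

* $b=T$: the policy is fixed during each episode, as in Wang et al. (2025).
* $b=1$: the policy may change at any step, and $c_t$ does not depend on $t$. Taking $N=1$ gives the single-trajectory problem.

In both cases,
$$\operatorname{Regret}=\mathbb E\sum_{s=1}^Sc_{t(s)}(x_s,u_s)-NJ^*(\phi^*).$$
For $b=T$ this is the expected regret of Wang et al. (2025).

### 2.1 Certainty Equivalent Control

For each $\phi\in\Phi$, fix a minimizer $\theta^*(\phi)$ of $J(\pi_\theta,\phi)$, which we assume exists. Write $\theta^*=\theta^*(\phi^*)$ and
$$\delta(\phi)=\|\theta^*(\phi)-\theta^*\|,\qquad\Delta_\phi(x,u)=f(x,u,\phi)-f(x,u,\phi^*).$$
The prediction error in excess of the noise variance is
$$\operatorname{Err}^{\phi^*}_\pi(\phi)=\mathbb E^{\phi^*}_\pi\frac1T\sum_{t=1}^T\|\Delta_\phi(x_t,u_t)\|^2.$$

Let $P_\pi$ be the true closed-loop kernel without resets. Define
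$$\tau=\min\Big\{T,\ \min\big\{k\ge1:\operatorname{Dob}(P_\pi^k)\le\tfrac14\text{ for both }\pi\in\{\pi_0,\pi_{\theta^*}\}\big\}\Big\}.$$
Let $p$ be the probability that a standard normal variable exceeds $B$. Any two transition means are within $2B$ of each other, so $\operatorname{Dob}(P_\pi)\le1-2p$. Hence
$$\tau\le\lceil1/p\rceil\quad\text{for every }T.\tag{1}$$
This worst-case bound is exponential in $B^2$, so we keep $\tau$ explicit.

### 2.2 Assumptions

**Assumption 1 (Smooth dynamics).** The map $f$ is $C^2$ in $(u,\phi)$, and $\|D_\phi^{(i)}D_u^{(j)}f\|\le L_f$ for $1\le i+j\le2$.

**Assumption 2 (Smooth policies).** The map $\pi_\theta(x)$ is $C^2$ in $\theta$, with both derivatives bounded by $L_\Pi$.

Put $\ell=(1+L_f)(1+L_\Pi)$.

**Assumption 3 (Stage costs).** Each $c_t$ is $C^2$ in $u$. There is a function $\bar c$ such that, for all $t,x,\theta$ and $i=0,1,2$,
$$\|D_u^{(i)}c_t(x,\pi_\theta(x))\|\le\bar c(x),\qquad\mathbb E_{u\sim\pi_0(x)}|c_t(x,u)|\le\bar c(x).$$
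Moreover, $\bar c(x_1)\le L_{\mathsf{cost}}$, and $\mathbb E\,\bar c(z+w)^2\le L_{\mathsf{cost}}^2$ whenever $\|z\|\le B$.

This covers bounded state costs, and quadratic costs when the policies have uniformly linear growth. It is the only one of our six assumptions that is stronger than its counterpart in Wang et al. (2025), who bound the second moment of a whole episode's cost near $\phi^*$.

**Assumption 4 (Lipschitz synthesis).** We have $\delta(\phi)\le L_{\mathsf{ce}}\|\phi-\phi^*\|$ on $\Phi\cap\mathcal B(\phi^*,r_{\mathsf{ce}})$.

**Assumption 5 (Łojasiewicz exploration).** For some $\alpha\in(0,1/2]$ and all $\phi\in\Phi$,
$$\|\phi-\phi^*\|\le C_{\mathsf{Loja}}\operatorname{Err}^{\phi^*}_{\pi_0}(\phi)^\alpha.$$

The earlier restriction $\alpha>1/4$ is not needed.

For the last assumption, let $I_n(\theta,\phi;\xi)$ be the expected sum of $\|\Delta_\phi\|^2$ over $n$ steps of $\pi_\theta$ on the true system, started from the extended state $\xi$.

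**Assumption 6 (Controller identifiability).** There are $\kappa,r_{\mathsf{id}}>0$ and an integer $m\ge\tau$ such that, for every $\xi$ and every $\phi\in\Phi\cap\mathcal B(\phi^*,r_{\mathsf{id}})$,
$$\delta(\phi)^2\le\frac\kappa m\,I_m(\theta^*,\phi;\xi).$$

Any $2T$ consecutive steps contain a full episode. The simpler inequality $\delta(\phi)^2\le\kappa\operatorname{Err}^{\phi^*}_{\pi_{\theta^*}}(\phi)$ therefore implies Assumption 6 with constants $2\kappa$ and $m=2T$. Persistent excitation implies it with a window of order $\tau$.

**Proposition 1.** *Suppose Assumptions 1, 2 and 4 hold, and*
$$\Sigma:=\mathbb E^{\phi^*}_{\pi_{\theta^*}}\frac1T\sum_{t=1}^TD_\phi f(x_t,u_t,\phi^*)^\top D_\phi f(x_t,u_t,\phi^*)\succeq\mu I\tag{PE}$$
*for some $\mu>0$. Then Assumption 6 holds with $\kappa=8L_{\mathsf{ce}}^2/\mu$, $m=\lceil192\tau\ell^2/\mu\rceil$ and $r_{\mathsf{id}}=\min\{r_{\mathsf{ce}},\sqrt\mu/\ell\}$.*

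## 3 Fast Learning

Let $\Phi_\varepsilon\subset\Phi$ be an $\varepsilon$-net of size at most $(1+2B/\varepsilon)^{d_\phi}$, where $\varepsilon=1/(\ell S^2)$. Put
$$\beta=\log(5S^3|\Phi_\varepsilon|)\lesssim d_\phi\log\big(NT(1+B\ell)\big).$$
The algorithm tracks the losses $\Lambda_s(\phi)=\sum_{j<s}\|y_j-f(x_j,u_j,\phi)\|^2$ and the nested, nonempty sets
$$\mathcal C_1=\Phi_\varepsilon,\qquad\mathcal C_{s+1}=\Big\{\phi\in\mathcal C_s:\Lambda_{s+1}(\phi)\le\min_{\mathcal C_s}\Lambda_{s+1}+16\beta\Big\}.$$
Let $\rho_s$ be the distribution on $\mathcal C_s$ proportional to $e^{-\Lambda_s/8}$. None of these objects is ever restarted.

> **Algorithm 1: Budgeted Refinement.** Run phases $i=0,1,\dots$ until $S$ steps have been played.
>
> 1. Play $\pi_0$ for $a_i=2^ib$ steps. Set $R\equiv0$ and pick any $\psi_0\in\Phi_\varepsilon$.
> 2. For $k=0,1,\dots$, let $s$ be the current step and $n=\min\{2^kb,S-s+1\}$.
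>    * **Propose** the point $\theta_k$ of $\{\theta^*(\phi):\phi\in\mathcal C_s\}$ closest to $\theta^*(\psi_k)$.
>    * For each $\phi\in\mathcal C_s$, compute the predicted regret
>    $$q_k(\phi)=\mathbb E^\phi_{\pi_{\theta_k}}\Big[\sum_{j=s}^{s+n-1}c_{t(j)}(x_j,u_j)\,\Big|\,\xi_s\Big]-\frac nTJ^*(\phi).$$
>    * If $R(\phi)+q_k(\phi)>L_{\mathsf{cost}}a_i$ for some $\phi\in\mathcal C_s$, **reject** the proposal and begin phase $i+1$.
>    * Otherwise, play $\pi_{\theta_k}$ for $n$ steps and add $q_k$ to $R$. Draw $s'$ uniformly from the first $\lceil n/2\rceil$ of these steps, and draw $\psi_{k+1}\sim\rho_{s'}$.

The algorithm uses only $N$, $T$ and the known model. It is not given $\tau$ or any constant in Assumptions 4–6. Its guarantee is statistical, since the net is exponentially large in $d_\phi$.

Define the radii
$$r_0=\min\Big\{r_{\mathsf{ce}},\frac1{4\ell(1+L_{\mathsf{ce}})\sqrt\tau}\Big\},\qquad r_1=\min\Big\{r_0,\,r_{\mathsf{id}},\frac1{16\ell^2\sqrt{(1+\kappa)m}}\Big\}.$$

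**Theorem 2.** *Under Assumptions 1–6, in either protocol, Algorithm 1 satisfies*
$$\operatorname{Regret}\lesssim L_{\mathsf{cost}}\Big[b+\Big(\tau(1+\kappa\ell^2)+(C_{\mathsf{Loja}}/r_1)^{1/\alpha}\Big)\beta\Big].$$

Substituting the constants of Proposition 1 gives the direct comparison with Wang et al. (2025).

**Corollary 3.** *Under Assumptions 1–5 and (PE),*
$$\operatorname{Regret}\lesssim L_{\mathsf{cost}}\Big[b+\mathsf{poly}_\alpha(\ell,L_{\mathsf{ce}},r_{\mathsf{ce}}^{-1},\mu^{-1},C_{\mathsf{Loja}})\;\tau^{1/(2\alpha)}\,d_\phi\log\big(NT(1+B\ell)\big)\Big].$$

Thus $T^{1/(2\alpha)}$ becomes $\tau^{1/(2\alpha)}$, and the polylogarithm becomes a single logarithm. By (1), with the other constants fixed, the regret is $O(\log NT)$ for $b=1$ and $O(T+\log N)$ for $b=T$.

*Proof sketch.* The rejection test bounds the regret of phase $i$ by a multiple of $a_i$, so it suffices to bound the budgets reached. Once $a_i$ is of order $(C_{\mathsf{Loja}}/r_1)^{1/\alpha}\beta$, every surviving model lies within $r_1$ of $\phi^*$. The predicted regret is then at most a multiple of $\tau$ times the accumulated squared controller error, plus a switching cost of order $\tau$ per proposal.

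Assumption 6 bounds each new controller error by the information gained in the preceding block, plus a small fraction of the preceding error. The total information gain is $O(\beta)$. Solving this recursion shows that budgets of order $\tau\kappa\ell^2\beta$ suffice in expectation. Appendices A and B contain the full proof.

## 4 Lower Bounds and Examples

### 4.1 Optimality of the Rate

**Theorem 4.** *For all integers $\tau_0\ge1$ and $T\ge2\tau_0$, there is a problem with $d_\phi=1$ and $B=15\sqrt{\tau_0}$ that has the following properties.*

1. *Every $\phi^*\in[-1,1]$ satisfies Assumptions 1–5 and (PE) with absolute constants, $\alpha=1/2$ and $\tau\le3\tau_0$.*
2. *For $b=T$, every learner has $\sup_{|\phi^*|\le1}\operatorname{Regret}\gtrsim T+\tau_0\log N$.*
3. *For $b=1$ and $\tau_0=1$, every learner has $\sup_{|\phi^*|\le1}\operatorname{Regret}\gtrsim\log(NT)$.*

Since $\tau_0\log(T/\tau_0)\le T$, Corollary 3 gives $O(T+\tau_0\log(N\tau_0))$ on this family. This matches part 2 whenever $N\ge\tau_0$. For $b=1$ it matches part 3.

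### 4.2 Necessity of Controller Identifiability

Fix $T$, take $b=T$, and let $\phi^*$ be interior to $\Phi$. We say that *quadratic growth* holds if there is $c_0>0$ such that, for all $\theta$ and all $\phi$ near $\phi^*$,
$$J(\pi_\theta,\phi)-J^*(\phi)\ge c_0\min\{1,\|\theta-\theta^*(\phi)\|^2\},\qquad J(\pi_0,\phi)-J^*(\phi)\ge c_0.$$
Write $E(\phi,\phi')=\operatorname{Err}^\phi_{\pi_{\theta^*(\phi)}}(\phi')$.

**Theorem 5.** *Suppose Assumptions 1–3 and quadratic growth hold. Suppose $\theta^*(\cdot)$ and $E$ are real analytic near $\phi^*$ and $(\phi^*,\phi^*)$, respectively. Consider the following statements.*

* *(a) There are a neighborhood of $\phi^*$ and a constant $A$ such that, for each $N\ge2$, some learner has regret at most $A\log N$ throughout that neighborhood.*
* *(b) There are a neighborhood of $\phi^*$ and a constant $\kappa$ such that $\|\theta^*(\phi)-\theta^*(\phi')\|^2\le\kappa E(\phi,\phi')$ for all $\phi,\phi'$ in it.*

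*Then (a) implies (b). If Assumption 5 holds with uniform constants for all true parameters near $\phi^*$, then (b) implies (a), with Algorithm 1 as the learner.*

### 4.3 Two Examples

In both examples the state is scalar, $\pi_\theta\equiv\theta$, and $\pi_0$ is uniform on $\{\pm1\}$.

**Identifiability without excitation.** Let $f=(2+\tanh\phi_2)\tanh(\phi_1-u)$, $c_t=-\cos x$, $B=3$ and $T\ge2$. Then $\theta^*(\phi)=\phi_1$ and $\tau=1$. The optimal input hides $\phi_2$, so (PE) fails everywhere. However, $|\Delta_\phi|\ge\tanh\delta(\phi)$ under that input. Assumption 6 therefore holds with $m=1$, $\kappa=2$ and $r_{\mathsf{id}}=1$.

**The first-order condition is insufficient.** In LQR, controller identifiability means $\ker\Sigma\subseteq\ker D\theta^*$ (Liu, 2026). Take $f=\phi^2\tanh u+\phi^3$, $B=1/2$, $T=2$, $c_1=\tanh^2u$ and $c_2=-2x$. The excess cost of $\pi_\theta$ is $(\tanh\theta-\phi^2)^2$, that of $\pi_0$ is at least $\tanh^21$, and so quadratic growth holds.

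The kernel condition holds at every parameter, because $\Sigma>0$ for $\phi\ne0$ and $D\theta^*(0)=0$. But $|\theta^*(\phi)-\theta^*(0)|^2\ge\phi^4$, while $E(0,\phi)=\phi^6$. By Theorem 5, no learner has uniformly logarithmic regret near $0$.

## 5 Conclusion

Fast learning in nonlinear control does not require short episodes or full identification of the parameter. One untuned algorithm is logarithmic in the total number of steps under controller identifiability, and sublinear without it. We have not shown that the dependence on $\tau$ is optimal when $\alpha<1/2$ or $b=1$. Efficient implementation and unbounded dynamics also remain open.

## Appendix A: Slow Learning

### A.1 Regret Bound

**Theorem 6.** *Under Assumptions 1–5 alone, Algorithm 1 satisfies, for every $r\in(0,r_0]$,*
$$\operatorname{Regret}\lesssim L_{\mathsf{cost}}\big[b+\tau\beta+(C_{\mathsf{Loja}}/r)^{1/\alpha}\beta+\tau\ell^2L_{\mathsf{ce}}^2r^2S\big].$$

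Take $r=\min\{r_0,(\beta/(\tau S))^{\alpha/(1+2\alpha)}\}$. Up to problem constants, the bound becomes
$$b+\tau^{1/(2\alpha)}\beta+(\tau S)^{1/(1+2\alpha)}\beta^{2\alpha/(1+2\alpha)}.$$
For $\alpha=1/2$, the last term is $\sqrt{\tau NT\beta}$.

The lemmas below serve both Theorems 2 and 6. We abbreviate $L=L_{\mathsf{cost}}$. For densities $p,p'$, we use Pinsker's inequality and the bounds $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}$ and $\int\min(p,p')\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Section 2.4).

### A.2 Mixing and Curvature

**Lemma 7.** *Fix a policy $\pi$ and a model in $\Phi$, with closed-loop kernel $P$. Suppose $\tau=T$ or $\operatorname{Dob}(P^\tau)\le1/2$. Given $g(x,u)$, write $g(x)=\mathbb E_{u\sim\pi(x)}g(x,u)$, and assume $P|g|\le G$ and $|g(x_1)|\le G$. Let $\bar g$ be the expected average of $g$ over one episode. Then sums over $n\ge1$ steps from any extended state $(t,x)$ satisfy:*

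1. *$|\mathbb E\sum g-n\bar g|\le|g(x)|+23\tau G$.*
2. *If $0\le g(x,u)\le G$ everywhere and $0<\lambda\le1/(6\tau G)$, then $\mathbb Ee^{-\lambda\sum g}\le3e^{-\lambda n\bar g/6}$.*

*Proof.* Let $h(t,x)=\sum_{j=0}^{T-t}(P^jg(x)-\bar g)$. Since $h(1,x_1)=0$, the identity
$$h(\xi)=g(x)-\bar g+\mathbb E[h(\xi')\mid\xi]\tag{2}$$
holds for every transition $\xi\to\xi'$, including resets.

We claim that $|h(t,x)|\le|g(x)|+11\tau G$. This is immediate if $\tau=T$. Otherwise $P$ has an invariant law $\nu$, with $|\nu g|\le G$ and $|P^jg-\nu g|\le2G\,2^{-\lfloor(j-1)/\tau\rfloor}$ for $j\ge1$. Hence, for every $n$,
$$\Big|\sum_{j<n}(P^jg(x)-\nu g)\Big|\le|g(x)|+G+4\tau G.$$
Taking $x=x_1$ and $n=T$ gives $T|\bar g-\nu g|\le2G+4\tau G$. Adding the two bounds proves the claim. Part 1 follows by telescoping (2).

For part 2, put $V=1-\lambda h/4$, which lies in $[1/2,3/2]$. Since $e^{-\lambda g}\le1-\lambda g/2$, identity (2) gives
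$$\mathbb E[e^{-\lambda g(x,u)}V(\xi')\mid\xi]\le\mathbb E[V(\xi')\mid\xi]-\frac{\lambda g(x)}4=V(\xi)-\frac{\lambda\bar g}4\le e^{-\lambda\bar g/6}V(\xi).$$
Iterating $n$ times finishes the proof. ∎

**Lemma 8.** *For $\phi,\hat\phi\in\Phi\cap\mathcal B(\phi^*,r_0)$,*
$$J(\pi_{\theta^*(\hat\phi)},\phi)-J^*(\phi)\le16\,T\tau\ell^2L\,\|\theta^*(\hat\phi)-\theta^*(\phi)\|^2.$$
*Consequently, a proposal $\theta_k=\theta^*(\hat\phi)$ of length $n$ made at step $s$ satisfies*
$$q_k(\phi)\le\bar c(x_s)+23\tau L+32\tau\ell^2Ln\big(\delta(\hat\phi)^2+\delta(\phi)^2\big).\tag{3}$$

*Proof.* Let $P$ be the kernel of $\pi_\theta$ under $\phi$, where $\|\theta-\theta^*\|\le L_{\mathsf{ce}}r_0$. Its transition means are within $\ell(1+L_{\mathsf{ce}})r_0\le1/(4\sqrt\tau)$ of those for $(\theta^*,\phi^*)$. By Pinsker's inequality, the $\tau$-step laws differ by at most $1/8$ in total variation. Thus $\operatorname{Dob}(P^\tau)\le1/2$ unless $\tau=T$.

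Dots denote derivatives in $\theta$ along a unit direction. Let $F(x)=f(x,\pi_\theta(x),\phi)$, so that $\|\dot F\|\le\ell$ and $\|\ddot F\|\le\ell^2$. The density $p$ of a path of $k\le\tau$ transitions satisfies
$$\dot p/p=\sum_j\langle\dot F_j,w_j\rangle,\qquad\ddot p/p=(\dot p/p)^2+\sum_j\langle\ddot F_j,w_j\rangle-\sum_j\|\dot F_j\|^2.$$
The first sum has conditionally Gaussian increments of variance at most $\ell^2$. By induction, its second and fourth moments are at most $k\ell^2$ and $3k^2\ell^4$. With $\gamma=\ell\sqrt\tau$, it follows that
$$\|\dot p/p\|_{L^2(p)}\le\gamma,\qquad\|\ddot p/p\|_{L^2(p)}\le4\gamma^2.\tag{4}$$
Bounded means, Gaussian tails and Assumption 3 justify differentiating under the integrals below.

Derivatives of $Q=P^\tau$ annihilate constants, so (4) gives
$$\|\dot Qg\|_\infty\le\tfrac\gamma2\operatorname{osc}g,\qquad\|\ddot Qg\|_\infty\le2\gamma^2\operatorname{osc}g.$$
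For $t\ge2$, write $t-1=j\tau+k$ with $1\le k\le\tau$. Note that $j=0$ if $\tau=T$. Put $g_0=P^k[c_t(\cdot,\pi_\theta(\cdot))]$ and $g_{i+1}=Qg_i$. The expected cost at stage $t$ is $g_j(x_1)$.

By (4) and Cauchy–Schwarz, the functions $g_0,\dot g_0,\ddot g_0$ are bounded by $L$, $2\gamma L$ and $7\gamma^2L$. Furthermore,
$$\operatorname{osc}g_{i+1}\le\tfrac12\operatorname{osc}g_i,\qquad\operatorname{osc}\dot g_{i+1}\le\tfrac12\operatorname{osc}\dot g_i+\gamma\operatorname{osc}g_i.$$
Therefore $\sum_i\operatorname{osc}g_i\le4L$ and $\sum_i\operatorname{osc}\dot g_i\le16\gamma L$. Finally,
$$\|\ddot g_{i+1}\|_\infty\le\|\ddot g_i\|_\infty+\gamma\operatorname{osc}\dot g_i+2\gamma^2\operatorname{osc}g_i,$$
so $\|\ddot g_j\|_\infty\le31\gamma^2L$. Stage $t=1$ obeys the same bound directly. Hence $\|\nabla_\theta^2J\|\le31T\tau\ell^2L$ on $\mathcal B(\theta^*,L_{\mathsf{ce}}r_0)$. Taylor expansion at the minimizer $\theta^*(\phi)$ proves the first claim.

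If $b=T$, then $q_k(\phi)=\frac nT(J(\pi_{\theta_k},\phi)-J^*(\phi))$. If $b=1$, Lemma 7 shows that these two quantities differ by at most $\bar c(x_s)+23\tau L$. This proves (3). ∎

### A.3 The Success Event

Let $\mathcal F_s$ contain the history up to $x_s$ and the learner's choice of policy for step $s$. Write $\Delta_j=\Delta_\phi(x_j,u_j)$, and define
$$W_s(\phi)=e^{-(\Lambda_s(\phi)-\Lambda_s(\phi^*))/8}=\exp\sum_{j<s}\Big(\tfrac14\langle w_j,\Delta_j\rangle-\tfrac18\|\Delta_j\|^2\Big).$$
This is a supermartingale. It is also the geometric mean of $\exp(-\frac18\sum\|\Delta_j\|^2)$ and the martingale $\exp\sum(\frac12\langle w_j,\Delta_j\rangle-\frac18\|\Delta_j\|^2)$. Cauchy–Schwarz therefore gives
$$\mathbb E\Big[\frac{W_{s+n}}{W_s}\,\Big|\,\mathcal F_s\Big]\le\Big(\mathbb E\Big[e^{-\frac18\sum_{j=s}^{s+n-1}\|\Delta_j\|^2}\,\Big|\,\mathcal F_s\Big]\Big)^{1/2}.\tag{5}$$

Call $\mathcal F_s$-measurable numbers $d_s(\phi)\in[0,1]$ *admissible with lag $m$* if
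$$\mathbb E[W_{s+m}(\phi)\mid\mathcal F_s]\le(1-d_s(\phi))W_s(\phi)\quad\text{for }1\le s\le S+1-m,$$
and $d_s=0$ for all other $s$. The choice $d\equiv0$ is admissible. Put $D_s=\sum_\phi\rho_s(\phi)d_s(\phi)$, and let $\phi^\circ$ be a net point within $\varepsilon$ of $\phi^*$.

**Lemma 9.** *Fix $r\le r_0$ and an admissible family $d$. Let $M_0=384\beta(C_{\mathsf{Loja}}/r)^{1/\alpha}$. There is an event $\mathcal E$ of probability at least $1-S^{-2}$ on which the following hold.*

1. *The point $\phi^\circ$ belongs to $\mathcal C_s$ for all $s$.*
2. *After any completed exploration block of length at least $M_0$, we have $\mathcal C_s\subset\mathcal B(\phi^*,r)$.*
3. *For every $s$ and $\phi\in\mathcal C_s$, we have $\sum_{j\le s-m}d_j(\phi)\le4m\beta$. Also, $\sum_jD_j\le2m\beta$.*

*Proof.* Let $Z_s=\sum_{\phi\in\mathcal C_s}W_s(\phi)$. The sets are nested, so $\mathbb E[Z_{s+m}\mid\mathcal F_s]\le(1-D_s)Z_s$. Along each residue class of $s$ modulo $m$, the processes
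$$W_s(\phi)\exp\sum_{j\ge1}d_{s-jm}(\phi),\qquad Z_s\exp\sum_{j\ge1}D_{s-jm}\tag{6}$$
are therefore supermartingales. Their initial means are at most $1$ and $|\Phi_\varepsilon|$, respectively. At most $S+1$ classes occur. By Ville's inequality, all these processes stay below $e^\beta$, except with probability $2(S+1)|\Phi_\varepsilon|e^{-\beta}$.

The process $1/W_s(\phi^\circ)$ is a mean-one martingale times $\exp(\frac5{32}\sum\|\Delta_j\|^2)$, and this factor is at most $2$. So $W_s(\phi^\circ)\ge e^{-\beta}$ for all $s$, except with probability $2e^{-\beta}$.

Next, consider the first exploration block with $a_i\ge M_0$, if it is played in full. Take a net point $\phi$ with $\eta=\|\phi-\phi^*\|>r$. Apply Lemma 7(2) with $g=\|\Delta_\phi\|^2$, $G=\ell^2\eta^2$ and $\lambda=r^2/(8\eta^2)\le1/8$. This choice of $\lambda$ is allowed because $r\le r_0$. Assumption 5 and $1/\alpha\ge2$ give
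$$\lambda\bar g\ge\tfrac18(r/C_{\mathsf{Loja}})^{1/\alpha}.$$
By (5) and optional stopping, the weight of $\phi$ after this block has expectation at most $\sqrt3e^{-4\beta}$ on the event that the block is played in full. Thus all such weights are below $e^{-3\beta}$, except with probability $2|\Phi_\varepsilon|e^{-\beta}$.

The three failure probabilities sum to at most $5S|\Phi_\varepsilon|e^{-\beta}=S^{-2}$. Let $\mathcal E$ be the event that none of the failures occurs.

A model is eliminated exactly when its weight falls below $e^{-2\beta}$ times the largest surviving weight. On $\mathcal E$, all weights are at most $e^\beta$, so $\phi^\circ$ survives. Every survivor therefore has weight at least $e^{-3\beta}$, and $Z_s\ge e^{-\beta}$. This proves parts 1 and 2. It also bounds the exponents in (6) by $4\beta$ for survivors and by $2\beta$ for $Z_s$. Summing over the residue classes proves part 3. ∎

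### A.4 From Rejections to Regret

Put $K=1+\log_2S\le\beta$. Each phase makes at most $K$ proposals. Within a phase, write $n_k=2^kb$ and $\delta_k=\|\theta_k-\theta^*\|$. Then $\sum_kn_k\le3S$, including a rejected proposal. Call a model that triggers a rejection a *witness*.

**Lemma 10.** *In the setting of Lemma 9, suppose that on $\mathcal E$ every phase with $a_i\ge M_0$ that ends in a rejection has a witness $\phi$ with*
$$32\tau\ell^2\sum_kn_k\big(\delta_k^2+\delta(\phi)^2\big)\le A+U_i,\tag{7}$$
*where $A\ge0$ is deterministic and $U_i\ge0$. Then*
$$\operatorname{Regret}\lesssim L\Big(b+\tau\beta+M_0+A+\mathbb E\sum_iU_i\Big).$$

*Proof.* Let $Y_i$ be the sum of $\bar c(x_s)^2/L^2$ over the steps at which phase $i$ makes proposals. The time of each proposal is determined when the preceding block starts, which is before that state is drawn. Assumption 3 therefore gives $\mathbb EY_i\le K$.

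*Regret is bounded by the budgets.* For each block played, take its expected regret conditional on the history at its start, and let $X$ be the sum of these quantities. Then $\operatorname{Regret}=\mathbb EX$ and $|X|\le\sum_s(\bar c(x_s)+2L)$. Hence $\|X\|_{L^2}\le3LS$, and $\mathcal E^c$ contributes at most $3L$.

Changing the model from $\phi^*$ to $\phi^\circ$ changes any expected stage cost by at most $2L\|\sqrt p-\sqrt{p'}\|_2\le2L\ell\varepsilon\sqrt S$. The same bound holds for $J^*/T$. Replacing every accepted $q_k(\phi^*)$ by $q_k(\phi^\circ)$ thus costs at most $4L\ell\varepsilon S^{3/2}\le4L$. On $\mathcal E$, the rejection test bounds the sum of the accepted $q_k(\phi^\circ)$ in phase $i$ by $La_i$.

The exploration block of phase $i$ contributes at most $2La_i$, plus the value of $\bar c$ at its first state. That value is at most $L$ for $i=0$. For $i\ge1$ it is at most $L\sqrt{Y_{i-1}}\le L(a_i+Y_{i-1}/a_i)$. Therefore
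$$\operatorname{Regret}\le4L\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\text{ begun}}a_i\Big]+L(K+7).\tag{8}$$

*The budgets are small.* Let $M=\max\{b,M_0,4(23\tau K+A)\}$, and let $i_0$ be the first index with $a_{i_0}\ge M$. Then $\sum_{i\le i_0}a_i\le4M$.

Suppose $\mathcal E$ holds and phase $i\ge i_0$ ends in a rejection. By Lemma 9(2), inequality (3) applies to all of its proposals. Summing (3) for the witness and using (7) gives
$$a_i<\sqrt{KY_i}+23\tau K+A+U_i\le\frac{a_i}2+\frac{KY_i}{a_i}+U_i.$$
Thus $a_{i+1}\le4KY_i/a_i+4U_i$. The phases after $i_0$ contribute at most $8K^2/M+4\,\mathbb E\sum_iU_i$ to the expectation in (8). Since $K\le M$, the lemma follows. ∎

### A.5 Proof of Theorem 6

Take $d\equiv0$. In a phase with $a_i\ge M_0$, Lemma 9(2) and Assumption 4 bound both $\delta_k$ and $\delta(\phi)$ by $L_{\mathsf{ce}}r$. Thus (7) holds with $A=192\tau\ell^2L_{\mathsf{ce}}^2r^2S$ and $U_i=0$. Apply Lemma 10. ∎

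## Appendix B: Proofs for Fast Learning

### B.1 Information Under Nearly Optimal Policies

*Proof of Proposition 1.* Let $\eta=\|\phi-\phi^*\|\le r_{\mathsf{id}}$. Taylor expansion and the triangle inequality give
$$\operatorname{Err}^{\phi^*}_{\pi_{\theta^*}}(\phi)^{1/2}\ge\sqrt\mu\,\eta-\ell\eta^2/2\ge\sqrt\mu\,\eta/2.$$
By Lemma 7(1) with $G=\ell^2\eta^2$,
$$I_m(\theta^*,\phi;\xi)\ge m\mu\eta^2/4-24\tau\ell^2\eta^2\ge m\mu\eta^2/8.$$
Now use $\delta(\phi)\le L_{\mathsf{ce}}\eta$. Finally, $m\ge\tau$ because $\mu\le\ell^2$. ∎

**Lemma 11.** *For all $n,\theta,\xi$ and $\phi\in\Phi$,*
$$\big|I_n(\theta,\phi;\xi)^{1/2}-I_n(\theta^*,\phi;\xi)^{1/2}\big|\le2n\ell^2\|\phi-\phi^*\|\,\|\theta-\theta^*\|.$$

*Proof.* Let $\eta=\|\phi-\phi^*\|$, and let $p_\theta$ be the density of the state path. Put $H_\theta=(\sum_j\|\Delta_\phi(x_j,\pi_\theta(x_j))\|^2)^{1/2}$, so that $I_n^{1/2}=\|H_\theta\sqrt{p_\theta}\|_2$. Assumptions 1 and 2 give
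$$H_{\theta^*}\le\sqrt n\,\ell\eta,\qquad|H_\theta-H_{\theta^*}|\le\sqrt n\,\ell\eta\|\theta-\theta^*\|,\qquad\|\sqrt{p_\theta}-\sqrt{p_{\theta^*}}\|_2\le\sqrt n\,\ell\|\theta-\theta^*\|.$$
The triangle inequality gives the claim. ∎

**Lemma 12.** *Suppose $\|\phi-\phi^*\|\le r_1$ and the steps $s,\dots,s+m-1$ lie in one exploitation block, which plays $\pi_\theta$. In this case set*
$$d_s(\phi)=\frac m{64\kappa}\Big(\delta(\phi)^2-\frac{\|\theta-\theta^*\|^2}{32}\Big)_+,$$
*and otherwise set $d_s(\phi)=0$. This family is admissible with lag $m$.*

*Proof.* The length of a block is fixed at its start, so $d_s$ is $\mathcal F_s$-measurable. Abbreviate $I=I_m(\theta,\phi;\xi_s)$. Assumption 6 and Lemma 11 give
$$m\delta(\phi)^2/\kappa\le2I+8m^2\ell^4r_1^2\|\theta-\theta^*\|^2.$$
Since $8\kappa m\ell^4r_1^2\le1/32$, we obtain $I\ge32d_s(\phi)$.

The sum of $\|\Delta_j\|^2$ over the window is at most $m\ell^2r_1^2\le1$. Also, $e^{-z/8}\le1-z/16$ on $[0,1]$. The right side of (5) is therefore at most $\sqrt{1-I/16}\le1-I/32\le1-d_s(\phi)$. ∎

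### B.2 Proof of Theorem 2

Apply Lemma 9 with $r=r_1$ and the family of Lemma 12. We verify (7). Call proposal $k$ *long* if $k\ge1$ and $n_{k-1}\ge2m$, and *short* otherwise.

**A shared error budget.** For a long proposal, let $s'$ be the step used to draw $\psi_k$, and put
$$v_k=\frac{64\kappa}m\,n_k\,d_{s'}(\psi_k).$$
Given the history before this draw, the mean of $v_k$ is at most $(256\kappa/m)\sum_jD_j$, where $j$ ranges over block $k-1$. These blocks are disjoint across all proposals and phases. By Lemma 9(3),
$$\mathbb E\sum_{\text{phases}}\ \sum_{k\text{ long}}v_k\le\frac{256\kappa}m\big(2m\beta+S\,\mathbb P(\mathcal E^c)\big)\le768\kappa\beta.\tag{9}$$

Now work on $\mathcal E$, in a phase with $a_i\ge M_0$ that rejects proposal $\bar k$ with witness $\phi$. Every surviving model lies in $\mathcal B(\phi^*,r_1)$. On this ball, Assumption 6 gives $\delta(\phi')^2\le\kappa\ell^2\|\phi'-\phi^*\|^2$.

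**Short proposals.** Their lengths sum to at most $b+8m$. They therefore contribute at most $Q_0=(b+8m)\kappa\ell^2r_1^2$ to each of $\sum_kn_k\delta_k^2$ and $\sum_kn_k\delta(\phi)^2$. The definition of $r_1$ and the condition $m\ge\tau$ give $\tau\ell^2Q_0\le b+\tau$.

**Long proposals.** The window of $m$ steps starting at $s'$ lies inside block $k-1$. Hence
$$n_k\delta(\psi_k)^2\le v_k+\tfrac1{16}n_{k-1}\delta_{k-1}^2.$$
Since $\phi^\circ$ survives, the choice of $\theta_k$ gives $\delta_k\le2\delta(\psi_k)+\delta(\phi^\circ)$. Therefore
$$n_k\delta_k^2\le8v_k+\tfrac12n_{k-1}\delta_{k-1}^2+2n_k\delta(\phi^\circ)^2.$$
Put $Q=\sum_{k\le\bar k}n_k\delta_k^2$. Summing, and using $\delta(\phi^\circ)^2\le\kappa/S^4$, we find
$$Q\le2Q_0+16\sum_{k\text{ long}}v_k+2\kappa.\tag{10}$$

**The witness.** If $\bar k$ is short, then so are all earlier proposals, and $\sum_kn_k\delta(\phi)^2\le Q_0$. Otherwise, apply Lemma 9(3) to the windows starting in the first half of block $\bar k-1$. This gives
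$$n_{\bar k-1}\big(\delta(\phi)^2-\delta_{\bar k-1}^2/32\big)\le512\kappa\beta.$$
Since $\sum_kn_k\le4n_{\bar k-1}$, in both cases
$$\sum_kn_k\delta(\phi)^2\le Q_0+2048\kappa\beta+Q/8.\tag{11}$$

By (10) and (11), condition (7) holds with
$$A=C(b+\tau+\tau\ell^2\kappa\beta),\qquad U_i=C\tau\ell^2\sum_{k\text{ long in phase }i}v_k.$$
By (9), $\mathbb E\sum_iU_i\lesssim\tau\ell^2\kappa\beta$. Lemma 10 completes the proof. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

**The system.** The state is $(x,z)\in\mathbb R^2$, initially zero. Let $[x]\in[0,2\pi\sqrt{\tau_0})$ be the residue of $x$ modulo $2\pi\sqrt{\tau_0}$. Choose $z_0\in[-\infty,\infty)$ so that a standard normal variable exceeds $z_0$ with probability $1/\tau_0$. Set
$$f((x,z),u,\phi)=\big(\mathbf 1\{z\le z_0\}[x]+\phi/2-\sin u,\ 0\big),\qquad c_t=-\cos(x/\sqrt{\tau_0}),$$
with $\pi_\theta\equiv\theta$ and exploration input $0$. Then $\|f\|\le B$ on $\Phi$, and we may take $L_f=L_\Pi=L_{\mathsf{cost}}=1$. Every policy has $\operatorname{Err}(\phi)=(\phi-\phi^*)^2/4$, so $\mu=1/4$, $\alpha=1/2$ and $C_{\mathsf{Loja}}=2$.

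Two copies driven by the same noise share their $z$ coordinate after one step. They coalesce after that coordinate exceeds $z_0$. Thus $\operatorname{Dob}(P^k)\le(1-1/\tau_0)^{k-1}$, and $\tau\le3\tau_0$.

**The excess cost.** Put $\zeta=\phi/2-\sin\theta$. Let $H_t$ be the number of increments accumulated in $x_t$ since the episode began or the indicator last vanished. Given $H_t$, the variable $x_t$ is congruent to a Gaussian with mean $H_t\zeta$ and variance $H_t$. Hence
$$\mathbb Ec_t=-\mathbb E\big[e^{-H_t/(2\tau_0)}\cos(H_t\zeta/\sqrt{\tau_0})\big].$$
Every stage is minimized at $\zeta=0$. We take $\theta^*(\phi)=\arcsin(\phi/2)$ for $|\phi|\le2$. This gives Assumption 4 with $r_{\mathsf{ce}}=1/2$ and $L_{\mathsf{ce}}=1$, and proves part 1.

For $t>\tau_0$ and $1\le j\le\tau_0$, we have $\mathbb P(H_t=j)\ge1/(e\tau_0)$. For $|\phi|\le1$, put $\omega=|\zeta|/\sqrt{\tau_0}\le3/2$. Then
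$$\frac1{\tau_0}\sum_{j=1}^{\tau_0}(1-\cos j\omega)\gtrsim\min\{1,\tau_0^2\omega^2\}.$$
If $\tau_0\omega\le\pi$, this follows from $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$. Otherwise it follows from $|\sum_j\cos j\omega|\le1/\sin(\omega/2)\le2.25/\omega\le0.72\tau_0$. At least $T/2$ stages have $t>\tau_0$, so
$$J(\pi_\theta,\phi)-J^*(\phi)\gtrsim T\min\{1,\tau_0\zeta^2\}.\tag{12}$$

**The estimation error.** Consider any input chosen after $j$ observed transitions, and put $h=(j+1)^{-1/2}$. The laws of the history under $\phi$ and $\phi+h$ have KL divergence $jh^2/8$, so their total variation distance is at most $1/4$. Every input has $|\zeta|\ge h/4$ under at least one of these two parameters. The two expectations of $\min\{1,\tau_0\zeta^2\}$ therefore sum to at least $\frac34\min\{1,\tau_0h^2/16\}$. Integrating over $\phi\in[-1,0]$ gives
$$\int_{-1}^1\mathbb E^\phi\min\{1,\tau_0\zeta^2\}\,d\phi\gtrsim\min\Big\{1,\frac{\tau_0}{j+1}\Big\}.\tag{13}$$

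For $b=T$, combine (12) and (13) with $j=(n-1)T$. Averaged over $\phi$, the first episode contributes at least $cT$, and episode $n\ge2$ contributes at least $c\tau_0/n$. This proves part 2.

For $b=1$ and $\tau_0=1$, the regret equals $e^{-1/2}\sum_{s:\,t(s)<T}\mathbb E(1-\cos\zeta_s)$. By (13), its average over $\phi$ is at least $c\sum_{s:\,t(s)<T}1/s\ge(c/2)\log S$. This proves part 3. ∎

### C.2 Proof of Theorem 5

Constants in this subsection may depend on the problem.

**(b) implies (a).** On a smaller neighborhood, (b) gives Assumption 6 with uniform constants and $m=2T$. It also gives Assumption 4, because $E(\phi,\phi')\le\ell^2\|\phi-\phi'\|^2$. Since $\tau\le T$, Theorem 2 yields (a).

**(a) implies (b).** We first bound information by regret, following the approach of the LQR lower bounds (Cassel et al., 2020; Ziemann and Sandberg, 2024). Take $\phi,\phi'$ near $\phi^*$, and write $\eta=\|\phi-\phi'\|$ and $\delta=\|\theta^*(\phi)-\theta^*(\phi')\|\le1$. Let $\operatorname{gap}_\phi(\pi)=J(\pi,\phi)-J^*(\phi)$.

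The KL divergence from $\phi$ to $\phi'$ over one episode of $\pi$ is at most
$$TE(\phi,\phi')+C_1\eta^2\operatorname{gap}_\phi(\pi),\qquad C_1=4T^2\ell^4/c_0.$$
For $\pi=\pi_\theta$ with $\|\theta-\theta^*(\phi)\|\le1$, this follows from quadratic growth and Lemma 11 applied at $\phi$. For every other policy, the divergence is at most $T\ell^2\eta^2/2$ and the gap is at least $c_0$.

Every policy also satisfies $\operatorname{gap}_\phi+\operatorname{gap}_{\phi'}\ge c_0\delta^2/4$. The chain rule and the bound $\int\min(p,p')\ge\frac12e^{-\mathrm{KL}}$ therefore give, for any learner,
$$\operatorname{Regret}_\phi+\operatorname{Regret}_{\phi'}\ge\frac{c_0N\delta^2}8\exp\big(-NTE(\phi,\phi')-C_1\eta^2\operatorname{Regret}_\phi\big).\tag{14}$$

Suppose (b) fails. Then $(\phi^*,\phi^*,0)$ lies in the closure of the semianalytic set
$$\big\{(\phi,\phi',\lambda):E(\phi,\phi')<\lambda\|\theta^*(\phi)-\theta^*(\phi')\|^2\big\}.$$
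The curve selection lemma (Łojasiewicz, 1965) states that each point in the closure of a semianalytic set is the value at $z=0$ of an analytic arc that lies in the set for small $z>0$.

Along such an arc, $\delta^2$ is analytic and not identically zero, so $\delta^2\asymp z^p$ for some integer $p$. Since $\lambda=O(z)$, we also have $E=O(z^{p+1})$, and $\eta\to0$. Take $N=\lceil z^{-(p+1)}\rceil$. Then (a) and (14) imply
$$2A\log N\ge c\,z^pN^{1-C_1A\eta^2}=z^{-1+o(1)}\qquad(z\to0).$$
The left side is $O(\log(1/z))$, which is a contradiction. ∎
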